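# How much does the transportation paradox save?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $m\times n$ transportation problems with independent exponential or uniform costs. We assume that $m/n$ has a positive finite limit, and that the empirical distributions of the supplies and of the demands converge, together with their second moments, to nonzero limits with finite variance. We prove that the optimal cost converges, and we determine its limit through a system of distributional equations. This extends the $\pi^2/6$ limit of the random assignment problem to general supplies and demands. We also determine the limiting cost reduction and the limiting additional shipments that result from the best use of the transportation paradox. For square instances with exponentially distributed supplies and demands they are about 49.7% and 40.7%. Finally, for exponential costs and for supply and demand vectors drawn uniformly from simplices, we find the exact joint distribution of the optimal primal and dual solutions, and the expected optimal cost, for all $m$ and $n$.

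*Keywords:* Transportation problem; Transportation paradox; Random assignment problem; Probabilistic analysis; Ferrers graph

## 1. Introduction

Let $C=(c_{ij})$ be a nonnegative $m\times n$ cost matrix. Let $a=(a_i)$ and $b=(b_j)$ be nonnegative vectors of supplies and demands with a common total $N>0$. We write $\mathrm{TP}(C,a,b)$ for the optimal value of the transportation problem

$$\min\Big\{\sum_{i,j}c_{ij}x_{ij}\;:\;\sum_j x_{ij}=a_i,\quad \sum_i x_{ij}=b_j,\quad x\ge 0\Big\}.$$

Raising the supplies and demands can lower this value. This is the *transportation paradox* of Charnes and Klingman [2] and Szwarc [15]. The lowest cost that can be reached in this way is the value $\mathrm{OP}(C,a,b)$ of the *overshipment problem*

$$\min\Big\{\sum_{i,j}c_{ij}x_{ij}\;:\;\sum_j x_{ij}\ge a_i,\quad \sum_i x_{ij}\ge b_j,\quad x\ge 0\Big\}.$$

We denote by $N^*$ the total amount shipped in an optimal solution of the overshipment problem.

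Deĭneko, Klinz and Woeginger [3] characterized the matrices for which the paradox never occurs. They proposed the severity of their condition as an explanation for experiments of Finke [6], in which overshipments of 20.5% reduced the cost of random $100\times100$ instances by 18.6% on average. The characterization does not tell how large the saving is, or how much more must be shipped. For this one has to know the optimal values of both problems on random data. In this paper we determine them asymptotically.

Throughout, the costs are independent, and they are either all exponential with mean 1 or all uniform on $[0,1]$. We consider a sequence of instances with $n\to\infty$. Let $A_n$ be the supply of a uniformly chosen source and $B_n$ the demand of a uniformly chosen sink. We call the sequence *regular* if, for some random variables $A$ and $B$ with positive means and finite second moments,

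$$\frac mn\to\rho\in(0,\infty),\qquad A_n\xrightarrow{d}A,\qquad B_n\xrightarrow{d}B,\qquad \mathbb EA_n^2\to\mathbb EA^2,\qquad \mathbb EB_n^2\to\mathbb EB^2. \tag{1}$$

Then $N/n\to\rho\,\mathbb EA=\mathbb EB$. In Sections 2–5 the vectors $a$ and $b$ are deterministic. For random vectors that are independent of $C$ and satisfy (1) almost surely, conditioning gives the same limits in probability.

The limits are described by two systems of equations for distributions. All terms on a right-hand side are independent, and $z^+=\max(z,0)$. Given a measurable family of distributions of nonnegative variables $Y_s$, let $\Sigma_r(Y;I)$ be the sum of independent copies of $Y_s$ over the points $s$ of a Poisson process of rate $r$ on the interval $I$. For $\theta>0$, the first system is

$$X_t\overset d=\big(A-\Sigma_1(Y;[0,t])\big)^+,\qquad Y_t\overset d=\big(B-\Sigma_\rho(X;[t,\theta])\big)^+\qquad(0\le t\le\theta). \tag{2}$$

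It determines the number $h(\theta)=\mathbb EY_0$. The second system is

$$U\overset d=(A-V_1-\dots-V_K)^+,\qquad V\overset d=(B-U_1-\dots-U_{K'})^+, \tag{3}$$

where the $U_i$ and $V_i$ are copies of $U$ and $V$, and $K$ and $K'$ are Poisson with means $1/\rho$ and $\rho$. Our main results, Theorems 7 and 9, state that along every regular sequence

$$\mathrm{TP}\to\int_0^\infty h(\theta)\,d\theta,\qquad \mathrm{OP}\to\rho\,\mathbb EU+\frac{\mathbb EV}{\rho}+\mathbb E\min(U,V),\qquad \frac{N^*}{n}\to\rho\,\mathbb EU+\mathbb EV,$$

with $U$ and $V$ independent. Both systems can be solved by iteration. In some cases they can be solved explicitly.

**Example 1.** Let $m=n$. Draw the supplies and demands independently from the exponential distribution with mean 1, and rescale the demands so that the totals agree. Let $W=0.3517\ldots$ solve $We^W=1/2$. By Corollary 11, $\mathrm{TP}$ tends to $\pi^2/3=3.289\ldots$, $\mathrm{OP}$ tends to $2W^2+4W=1.654\ldots$, and $N^*/N$ tends to $4W=1.406\ldots$. So one ships about 40.7% more and pays about 49.7% less.

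We also solve one version of the transportation problem at every finite size. If the costs are exponential, and $a$ and $b$ are independent uniformly random vectors with total 1, then the optimal solution has a simple exact description (Theorem 12). It yields

$$\mathbb E\,\mathrm{TP}(C,a,b)=\Big(\frac1m+\frac1n\Big)\sum_{i=1}^m\frac1{i^2}\bigg(1-\binom{n+i}{i}^{-1}\bigg). \tag{4}$$

Several special cases of the limit theorems are known. For unit supplies and demands, Aldous [1] proved that $\mathbb E\,\mathrm{TP}\to\pi^2/6$. In the same case $\mathrm{OP}$ is the cost of a minimum edge cover, whose limit was found by Hessler and Wästlund [9]. Wästlund [17] treated flow problems with integer vertex capacities in which each edge carries at most one unit. These include the transportation problems with unit demands and integer supplies. For general supplies and demands, upper bounds follow from the inequality of Dyer, Frieze and McDiarmid [4]. We are not aware of an earlier limit theorem, even for the case where all supplies are 2 and all demands are 3.

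From Wästlund [16] we take the device of penalizing unserved vertices and bounding the solution through finite neighbourhoods. The new difficulty is that an edge may carry any amount, so that a subtree responds to a price with a whole function. Such functions occur in belief propagation for minimum cost flows [7], and recursions like (3) occur for allocation problems without costs [10]. We show that the distribution of the response at one price at a time satisfies a closed system. A conservation law for this system then forces our upper and lower bounds to meet. Its scalar counterpart for matchings appears in the work of Parisi and Wästlund [14]. Work related to (4) is discussed in Section 6.

## 2. The order of magnitude of the transportation cost

We first prove an estimate that holds for all supplies and demands. It uses the theorem of Linusson and Wästlund [11] and of Nair, Prabhakar and Sharma [13]: for exponential costs, the expected value of the $k\times k$ assignment problem is $\sum_{i\le k}i^{-2}<\pi^2/6$. Put

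$$Q=\frac1N\Big(\sum_i a_i^2+\sum_j b_j^2\Big).$$

**Lemma 2.** *For all $m,n,a,b$ we have $Q/4\le\mathbb E\,\mathrm{TP}(C,a,b)\le 9Q$.*

**Proof.** In any plan, source $i$ pays at least $\int_0^\infty\big(a_i-\sum_jb_j\mathbf 1\{c_{ij}\le t\}\big)^+dt$. By Jensen's inequality the mean of this is at least $\int_0^\infty(a_i-Nt)^+dt=a_i^2/(2N)$. We sum over $i$ and average with the corresponding bound for the sinks. This gives the lower bound.

For the upper bound we may assume exponential costs, since these dominate uniform costs stochastically. Write $C=3\min(C^1,C^2,C^3)$ entrywise, with three independent copies of $C$. Split every supply or demand $d$ into its *base* $\min(d,Q)$ and its *excess* $(d-Q)^+$. As $(d-Q)^+\le d^2/(4Q)$, all excesses together amount to at most $N/4$.

First the sources, one after the other, send their excess into the unused base demands, in increasing order of the costs $C^1$. Consider source $i$ with excess $r>0$, and condition on the earlier rows. The unused base demands $\kappa_j\le Q$ satisfy $\sum_j\kappa_j\ge r+3N/4$. Let $M(t)=\sum_j\kappa_j\mathbf 1\{c^1_{ij}\le t\}$, and let $\sigma$ be the first time at which $M(t)\ge r$. The process

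$$M(t)-\int_0^t\Big(\sum_j\kappa_j-M(s)\Big)ds$$

is a martingale, and the integrand is at least $3N/4$ before time $\sigma$. Optional stopping gives $\frac34N\,\mathbb E\sigma\le r+Q=a_i$. The source pays at most $r\sigma$, which has mean at most $4a_i^2/(3N)$.

Next the sinks draw their excess from the base supplies in the same way, using $C^2$. The two steps together have expected cost at most $4Q/3$.

The remaining supplies and demands have equal totals and are all at most $Q$. The polytope $\{(y,z)\in[0,1]^{m+n}:\sum y_i=\sum z_j\}$ has only 0–1 vertices. Hence the remaining instance is $Q$ times a convex combination of assignment problems on square submatrices. Its expected cost under $C^3$ is at most $Q\pi^2/6$. Altogether $\mathbb E\,\mathrm{TP}\le3(4/3+\pi^2/6)Q<9Q$. □

If every source and every sink uses only its cheapest edge, we obtain $\mathbb E\,\mathrm{OP}\le N/m+N/n$. Thus the second moments in (1) cannot be ignored. When $m$ and $N$ are of order $n$ and $Q\to\infty$, the expectation of $\mathrm{TP}$ diverges while that of $\mathrm{OP}$ stays bounded.

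## 3. Local bounds on the shipments

We regard the sources and sinks as the vertices of a complete bipartite graph. The *weight* $d_v$ of a vertex is its supply or demand. The *length* of an edge is $\ell_{vw}=nc_{vw}$. For $x\ge0$, the *load* of $v$ is $L_v=\sum_wx_{vw}$.

Let $\alpha\in\{-\infty,0\}$ and $\beta>0$. We say that $x$ and real prices $p_v\in[\alpha,\beta]$ form an *equilibrium* if

$$p_v+p_w\le\ell_{vw}\ \text{ on every edge, with equality if }x_{vw}>0, \tag{5}$$

$$p_v<\beta\ \Rightarrow\ L_v\ge d_v,\qquad\qquad p_v>\alpha\ \Rightarrow\ L_v\le d_v. \tag{6}$$

These will be the complementary slackness conditions of our linear programs. By (5), $x$ is supported on the graph $G$ of all edges of length at most $2\beta$.

Suppose that the ball of radius $k+1$ around $v$ in $G$ is a tree, where the radius counts edges. Root this tree at $v$. For a vertex $w$ and a real *level* $t$, define recursively

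$$S^j_w(t)=\sum_{z\text{ child of }w}Z^j_z(\ell_{wz}-t),\qquad
Z^j_w(t)=\begin{cases}\infty&\text{if }t<\alpha,\\ \big(d_w-S^{j-1}_w(t)\big)^+&\text{if }\alpha\le t\le\beta\text{ and }j\ge1,\\ 0&\text{otherwise.}\end{cases}$$

The value $S^k_v(t)$ depends only on the ball. Call $t$ *generic* if, in the evaluation of $S_v^k(t)$, no vertex below the root receives level $\alpha$ or $\beta$. For a given ball, all but finitely many $t$ are generic. A given $t$ is generic almost surely.

**Lemma 3.** *For every equilibrium and every generic $t$:*

(i) *if $k$ is even and $p_v\ge t$, then $L_v\ge S_v^k(t)$;*

(ii) *if $k$ is odd and $p_v\le t$, then $L_v\le S_v^k(t)$.*

**Proof.** Let $w$ have parent $y$, and let $Z^j_w(s)$ occur in the evaluation. We prove by induction on $j$ that

$$j\text{ even},\ p_w\le s\ \Rightarrow\ x_{yw}\ge Z_w^j(s);\qquad\quad j\text{ odd},\ p_w\ge s\ \Rightarrow\ x_{yw}\le Z_w^j(s). \tag{7}$$

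If $s<\alpha$, or $s>\beta$, or $j=0$, then either the hypothesis is impossible or the conclusion is trivial.

Assume that (7) holds with index $j$ at the children $z$ of a vertex $w$. If $j$ is even and $p_w\ge s$, then (5) gives $p_z\le\ell_{wz}-s$ for every child. Hence $\sum_zx_{wz}\ge S^j_w(s)$. If $j$ is odd and $p_w\le s$, then (5) gives $p_z\ge\ell_{wz}-s$ for every child with $x_{wz}>0$. Hence $\sum_zx_{wz}\le S^j_w(s)$.

At the root these two inequalities are (i) and (ii). At any other vertex with $\alpha<s<\beta$, condition (6) gives $L_w\le d_w$ in the first case and $L_w\ge d_w$ in the second. Since $x_{yw}=L_w-\sum_zx_{wz}$ is nonnegative, (7) follows with index $j+1$. □

We compare the balls of $G$ with a random tree $\mathcal T_n$ whose generations consist alternately of sources and sinks. The lengths of the edges from a vertex to its children form a Poisson process on $[0,2\beta]$. Its rate is 1 at a source and $m/n$ at a sink. The weights are distributed as $A_n$ and $B_n$, and all choices are independent.

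From now on, convergence *in mean* is convergence in $L^1$, and $o(1)$ may denote a random term that tends to zero in mean.

**Lemma 4.** *Let $m/n\to\rho$ and $\beta\le\log^2n$, and fix a radius. Let $g$ be a nonnegative function of rooted weighted trees of this radius, which may depend on $n$. Write $g_v$ for its value on the ball around a source $v$, and $\hat g$ for its value on $\mathcal T_n$ with a source as root. Let $q_v\ge0$ be random variables, and suppose that $\frac1m\sum_v\mathbb Eq_v^2$ and $\mathbb E\hat g^2$ are bounded.*

*If, with probability $1-o(1)$, we have $q_v\le g_v$ for all sources whose ball is a tree, then*

$$\frac1m\sum_vq_v\le\mathbb E\hat g+o(1).$$

*The same holds with both inequalities reversed, and for sinks in place of sources.*

**Proof.** We use the standard coupling (compare [16, Lemmas 2.3 and 2.4]). Explore the balls around two independent uniformly chosen sources by breadth-first search, in parallel with two independent copies of $\mathcal T_n$. The balls in these copies have expected size $(\log n)^{O(1)}$. So with probability $1-o(1)$ they have at most $n^{1/10}$ vertices.

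An unexamined edge has length density $(1+O(\beta/n))/n$ on $[0,2\beta]$. At each step, Poisson approximation and the exclusion of the vertices already found therefore cause a total variation error $O(n^{-4/5})$. Consequently the two balls agree with the two independent trees with probability $1-o(1)$.

Fix $M$, and count $g_v$ as zero when the ball is not a tree. By the coupling, the average of $\min(g_v,M)$ has mean $\mathbb E\min(\hat g,M)+o(1)$ and variance $o(1)$. By the moment bounds, truncation at $M$ changes $\mathbb E\hat g$ and the average of the $q_v$ by $O(1/M)$ in mean. The exceptional sources and the exceptional event contribute $o(1)$ by the Cauchy–Schwarz inequality. Now let $M\to\infty$. □

## 4. The limit of the transportation cost

Fix a regular sequence and $\theta>0$. Start with $Y^0_t=0$ and apply the two equations of (2) alternately. This produces families $X^1,Y^2,X^3,Y^4,\dots$.

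**Lemma 5.** *System (2) has a solution, and $h(\theta)=\mathbb EY_0$ is the same for all solutions. Every solution satisfies*

$$\rho\,\mathbb EX_t+\mathbb EY_t=\mathbb EB+h(\theta)\qquad(0\le t\le\theta). \tag{8}$$

*Moreover, $\mathbb EY_0^{2k}$ increases to $h(\theta)$ and $\rho\,\mathbb EX_\theta^{2k+1}$ decreases to $h(\theta)$.*

**Proof.** Each equation of (2) reverses stochastic order. Hence the $Y_t^{2k}$ increase and the $X_t^{2k+1}$ decrease in this order. They are dominated by $B$ and $A$, so they have limits $Y^*_t$ and $X_t^*$ in distribution, and their means converge. The Laplace transform of a Poisson sum is

$$\mathbb E\,e^{-z\Sigma_r(Y;I)}=\exp\Big(-r\int_I\big(1-\mathbb Ee^{-zY_s}\big)ds\Big). \tag{9}$$

By bounded convergence in (9), the limits solve (2).

Now let $(X,Y)$ be any solution. Subtract the terms of $\Sigma_1(Y;[0,\theta])$ from $A$ in increasing order of their points. The positive part of what remains at time $s$ is distributed as $X_s$. A point at $s$ reduces it by $\min(X_s,Y_s)$, where the two variables are independent. The same applies to $B$, with the points taken in decreasing order. Therefore

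$$\mathbb EX_t=\mathbb EA-\int_0^t\mathbb E\min(X_s,Y_s)\,ds,\qquad \mathbb EY_t=\mathbb EB-\rho\int_t^\theta\mathbb E\min(X_s,Y_s)\,ds.$$

So $\rho\,\mathbb EX_t+\mathbb EY_t$ is constant. Since $\rho\,\mathbb EA=\mathbb EB$, its value is $\mathbb EB+\mathbb EY_0$. Taking $t=\theta$ gives $\rho\,\mathbb EX_\theta=\mathbb EY_0$.

By induction from $Y^0=0$, we have $Y^*_t\le Y_t$ and $X^*_t\ge X_t$ in stochastic order. Thus

$$\mathbb EY_0^*\le\mathbb EY_0=\rho\,\mathbb EX_\theta\le\rho\,\mathbb EX^*_\theta=\mathbb EY_0^*,$$

and all assertions follow. □

We now allow goods to remain unshipped, at a penalty. Let

$$f(\theta)=\min\Big\{\sum_{vw}\ell_{vw}x_{vw}+\frac\theta2\sum_vr_v\;:\;L_v+r_v=d_v,\quad x\ge0,\quad r\ge0\Big\}.$$

In an optimal solution, the sum of the $r_v$ over the sources equals their sum over the sinks. Call this sum $R(\theta)$. The function $f$ is concave and piecewise linear, $f(0)=0$, and $R(\theta)$ is a supergradient of $f$ at $\theta$. Hence $R$ is nonincreasing and

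$$\int_0^\theta R(s)\,ds=f(\theta)\le n\,\mathrm{TP}(C,a,b). \tag{10}$$

**Lemma 6.** *For every $\theta>0$, $R(\theta)/n$ converges in mean to $h(\theta)$.*

**Proof.** The dual program maximizes $\sum_vd_vp_v$ subject to $p_v+p_w\le\ell_{vw}$ and $p_v\le\theta/2$. An optimal primal–dual pair is an equilibrium with $\alpha=-\infty$ and $\beta=\theta/2$. We always have $p_v\le\beta$, and $r_v>0$ implies $p_v=\beta$. When the relevant ball is a tree, Lemma 3 therefore gives, almost surely,

$$\big(d_v-S_v^{2k+1}(\beta)\big)^+\le r_v\le\big(d_v-S_v^{2k}(\beta)\big)^+. \tag{11}$$

We use the upper bound at the sources and the lower bound at the sinks.

Consider the recursion on $\mathcal T_n$, and let $0\le t\le\theta$. If a source has level $t-\beta$, then its child along an edge of length $\ell$ has level $\beta-(t-\ell)$. This child contributes only if $t-\ell\in[0,t]$. If a sink has level $\beta-t$, then its child has level $(t+\ell)-\beta$. This child contributes only if $t+\ell\in[t,\theta]$.

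By induction, $Z^{2k+1}(t-\beta)$ at a source is distributed as $X_t^{2k+1}$, and $Z^{2k}(\beta-t)$ at a sink is distributed as $Y_t^{2k}$, where the iterates are formed with $(A_n,B_n,m/n)$ in place of $(A,B,\rho)$. By (9) and (1), for fixed $k$ these iterates and their means converge to those formed with $(A,B,\rho)$. Lemma 4 and (11) now yield

$$\mathbb EY_0^{2k+2}-o(1)\le\frac{R(\theta)}n\le\rho\,\mathbb EX_\theta^{2k+1}+o(1).$$

By Lemma 5, both bounds tend to $h(\theta)$ as $k\to\infty$. □

**Theorem 7.** *Along every regular sequence, $\mathrm{TP}(C,a,b)$ converges in mean to*

$$\tau=\int_0^\infty h(\theta)\,d\theta,$$

*and $0<\tau<\infty$.*

**Proof.** By Lemma 6, $h$ is nonincreasing. Since $R\le N$, bounded convergence in (10) shows that $f(\theta)/n\to\int_0^\theta h$ in mean. The quantity $Q$ is bounded along the sequence, say by $Q_0$. So Lemma 2 and (10) give $\tau\le9Q_0$, and in particular $h(\theta)\to0$ as $\theta\to\infty$. Also $\tau>0$, since $h(\theta)\ge e^{-\rho\theta}\mathbb EB$.

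As $\mathrm{TP}-f(\theta)/n$ is nonnegative for every $\theta$, it remains to prove $\limsup\mathbb E\,\mathrm{TP}\le\tau$. For this we may assume exponential costs.

Let $0<\delta,\varepsilon<1$. Write $C=\min(C'/(1-\delta),\,C''/\delta)$ with independent copies $C'$ and $C''$ of $C$. Let $(x,r)$ be optimal for $f(\theta)$ with the matrix $C'$. We first ship $(1-\varepsilon)x$, which costs at most $f(\theta)/((1-\delta)n)$ under $C$.

The remaining weights $d'_v=r_v+\varepsilon L_v$ have equal totals on the two sides and are independent of $C''$. They satisfy $\varepsilon d_v\le d'_v\le r_v+\varepsilon d_v$. By Lemma 2 applied to $C''$, they can be served at an expected cost of at most

$$\frac{18}{\delta}\Big(\frac{\mathbb E\sum_vr_v^2}{\varepsilon N}+\varepsilon Q_0\Big).$$

For $M>0$ put $u(M)=\sup_n\frac1n\sum_vd_v^2\mathbf 1\{d_v>M\}$. Condition (1) implies that $u(M)\to0$ as $M\to\infty$. Since $r_v\le d_v$, we have $\sum_vr_v^2\le2MR(\theta)+n\,u(M)$. Hence

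$$\limsup_{n\to\infty}\mathbb E\,\mathrm{TP}\le\frac\tau{1-\delta}+\frac{18}\delta\Big(\frac{2Mh(\theta)+u(M)}{\varepsilon\,\mathbb EB}+\varepsilon Q_0\Big).$$

Let $\theta\to\infty$, $M\to\infty$, $\varepsilon\to0$ and $\delta\to0$, in this order. □

## 5. The size of the paradox

We turn to the overshipment problem, and take $\alpha=0$ and $\beta=\log^2n$. Write $D=V_1+\dots+V_K$ and $\tilde D=U_1+\dots+U_{K'}$ for the two sums in (3). Starting from $U^0=V^0=0$, define $U^{k+1}=(A-D^k)^+$ and $V^{k+1}=(B-\tilde D^k)^+$. Here $D^k$ and $\tilde D^k$ are the same sums formed with $V^k$ and $U^k$.

**Lemma 8.** (i) *System (3) has a unique solution in distribution. The variables $D^k$ and $\tilde D^k$ have bounded second moments and converge in total variation to $D$ and $\tilde D$.*

(ii) *Fix $k$. There are variables $D^k_n\xrightarrow{d}D^k$ with bounded second moments such that the following holds at a source $v$ of $\mathcal T_n$, for every $t\in[0,\beta]$. The variable $S^k_v(t)$ is independent of $d_v$, it is finite with probability $e^{-t}$, and given that it is finite it is distributed as $D_n^k$. At a sink the same holds with $\tilde D^k$ and $e^{-mt/n}$.*

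**Proof.** (i) Consider the branching process in which a source has $K$ children and a sink has $K'$ children, with independent weights distributed as $A$ and $B$. The number of grandchildren of a vertex has mean 1 and is not constant. So the tree is almost surely finite.

Working up from the leaves, give each vertex the positive part of its weight minus the sum of the values of its children. The root values, for the two types of root, solve (3). Iterating (3) $k$ times from any initial distributions amounts to prescribing the values in generation $k$. This has no effect if the tree dies out earlier. Uniqueness and convergence follow. The moment bounds hold because every value is at most the weight of its vertex.

(ii) Put $\rho_n=m/n$. Form the iterates $U_n^k,V_n^k,D^k_n,\tilde D_n^k$ with $A_n$ and $B_n$, and with Poisson means $(1-e^{-\rho_n\beta})/\rho_n$ and $\rho_n(1-e^{-\beta})$. By (1), they have bounded second moments and the required limits.

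We claim that, for $0\le s\le\beta$, the value $Z^k(s)$ at a sink is a copy of $V^k_n$ with probability $e^{-\rho_ns}$ and is zero otherwise. At a source we claim the same with $U_n^k$ and $e^{-s}$. This is clear for $k=0$. Assume it for $k$, and consider a source at level $t$.

A child with $\ell<t$ contributes $\infty$, and with probability $e^{-t}$ there is no such child. Independently of this, the children with $\ell=t+s$ and $0\le s\le\beta$ contribute a Poisson number of copies of $V_n^k$. The mean of this number is $\int_0^\beta e^{-\rho_ns}ds$. All other children contribute zero. This proves the assertion for $S^k$, and hence the claim for $Z^{k+1}$. Sinks are treated in the same way. □

**Theorem 9.** *Let $U$ and $V$ be independent and solve (3). Along every regular sequence,*

$$\mathrm{OP}(C,a,b)\to\omega:=\rho\,\mathbb EU+\frac{\mathbb EV}\rho+\mathbb E\min(U,V)\qquad\text{and}\qquad\frac{N^*}n\to\rho\,\mathbb EU+\mathbb EV$$

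*in mean.*

**Proof.** By duality, $n\,\mathrm{OP}$ is the maximum of $\sum_vd_vp_v$ subject to $p\ge0$ and $p_v+p_w\le\ell_{vw}$. Let $(x,p)$ be an optimal pair. Let $\mu_v$ be the length of the shortest edge at $v$, so that $p_v\le\mu_v$. We have $\mathbb P(\mu_v>t)\le e^{-t\min(m,n)/n}$. Hence, with probability $1-o(1)$, all $\mu_v$ are below $\beta$ and $(x,p)$ is an equilibrium.

*The amount shipped.* We always have $L_v\ge d_v$, with equality unless $p_v=0$. When the relevant ball is a tree, Lemma 3 at level 0 gives, almost surely,

$$\max\big(d_v,S_v^{2k}(0)\big)\le L_v\le\max\big(d_v,S_v^{2k+1}(0)\big).$$

To apply Lemma 4 we need a second moment bound for the loads of the sources. If $p_v=0$ and $x_{vw}>0$, then $p_w=\ell_{vw}>0$. So $vw$ is the shortest edge at $w$, and $x_{vw}\le L_w=d_w$. It follows that

$$L_v\le d_v+\sum_wd_w\mathbf 1\{vw\text{ is the shortest edge at }w\}.$$

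The indicators are independent with mean $1/m$, so (1) gives the required bound. We apply Lemmas 4 and 8 and let $k\to\infty$. This shows that $N^*/m$ converges in mean to

$$\mathbb E\max(A,D)=\mathbb E(A-D)^++\mathbb ED=\mathbb EU+\mathbb EV/\rho.$$

*The cost, when $A$ and $B$ have no atoms.* Let $t>0$ be generic. If $t<p_v$, then $d_v=L_v\ge S_v^{2k}(t)$. If $t\ge p_v$, then $d_v\le L_v\le S_v^{2k+1}(t)$. Therefore

$$d_v\int_0^\beta\mathbf 1\{d_v>S_v^{2k+1}(t)\}\,dt\le d_vp_v\le d_v\int_0^\beta\mathbf 1\{d_v\ge S_v^{2k}(t)\}\,dt.$$

The middle term is at most $d_v\mu_v$. On $\mathcal T_n$ both integrands vanish once $t$ exceeds the length of an edge at the root. So the moment conditions of Lemma 4 hold.

By Lemma 8(ii), the means of the two bounds at a source tend to $\mathbb E[A;A>D^{2k+1}]$ and $\mathbb E[A;A\ge D^{2k}]$. Here ties have probability zero, because $A$ has no atoms and is independent of the sums. As $k\to\infty$, both expressions tend to $\mathbb E[A;A>D]$. At a sink, the integration over $t$ produces an additional factor $1/\rho$. Hence

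$$\mathrm{OP}\to\rho\,\mathbb E[A;A>D]+\frac1\rho\,\mathbb E[B;B>\tilde D]\quad\text{in mean}.$$

We have $\mathbb E[A;A>D]=\mathbb EU+\mathbb E[D;A>D]$. Since $K$ is Poisson with mean $1/\rho$, singling out one term of $D$ gives

$$\mathbb E[D;A>D]=\frac1\rho\,\mathbb E[V;A>D+V]=\frac1\rho\,\mathbb E[V;U>V].$$

In the same way, $\mathbb E[B;B>\tilde D]=\mathbb EV+\rho\,\mathbb E[U;V>U]$. As $\mathbb P(U=V>0)=0$, the limit equals $\omega$.

*The cost in general.* The preceding argument did not use the equality of total supply and total demand. Let $0<\varepsilon<1$, and replace each $d_v$ by $d_v+\varepsilon\xi_v$, with independent $\xi_v$ uniform on $[0,1]$. Almost surely (1) holds for the new weights, with the atomless limits $A+\varepsilon\xi$ and $B+\varepsilon\xi$. Fix such a realization.

The value of $\mathrm{OP}$ changes by at most $\varepsilon\sum_v\mu_v/n$, which has mean $O(\varepsilon)$. As $\varepsilon\to0$, the root values on the finite tree of Lemma 8(i) converge almost surely to the unperturbed values, and they are dominated by $A+1$ and $B+1$. So the perturbed constant tends to $\omega$, and the proof is complete. □

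Theorems 7 and 9 together answer the question in the title.

**Corollary 10.** *Along every regular sequence, the relative saving $1-\mathrm{OP}/\mathrm{TP}$ converges in probability to $1-\omega/\tau$. The relative amount $N^*/N-1$ of additional shipments converges in probability to $(\rho\,\mathbb EU+\mathbb EV)/\mathbb EB-1$.*

For memoryless distributions the constants can be evaluated. We call $B$ *geometric* if $\mathbb P(B=k)=(1-q)q^{k-1}$ for $k\ge1$, where $0\le q<1$.

**Corollary 11.** *Suppose that $B$ is exponential, or that $B$ is geometric and $A$ is integer-valued. Let $H(\lambda)=\mathbb E(A-B_1-\dots-B_J)^+/\mathbb EA$, where $J$ is Poisson with mean $\lambda$ and the $B_i$ are independent copies of $B$. Then*

$$\tau=-\mathbb EB\int_0^\infty\log\big(1-H(\lambda)\big)\,d\lambda. \tag{12}$$

*Suppose in addition that $\rho=1$ and $A\overset d=B$. Put $\gamma=1/2$ in the exponential case and $\gamma=1/(1+q)$ in the geometric case, and let $We^W=\gamma$. Then*

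$$\tau=\frac{\mathbb EB}\gamma\cdot\frac{\pi^2}6,\qquad\omega=\frac{\mathbb EB}\gamma\,(W^2+2W),\qquad\frac{N^*}N\to\frac{2W}\gamma.$$

**Proof.** Take the solution of (2) constructed in Lemma 5. In the geometric case it is integer-valued. Since $B$ is memoryless, $Y_t$ is a copy of $B$ with some probability $y_t$ and is zero otherwise. Put $\lambda_t=\int_0^ty_s\,ds$ and $\eta=h(\theta)/\mathbb EB$. Then $\mathbb EX_t=H(\lambda_t)\,\mathbb EA$, and (8) becomes

$$\lambda_t'=y_t=1+\eta-H(\lambda_t).$$

Since $y_\theta=1$, we have $H(\lambda_\theta)=\eta$. The function $H$ decreases continuously and strictly from 1 to 0. Hence

$$\theta=\Theta(\eta):=\int_{\{\lambda\,:\,H(\lambda)>\eta\}}\frac{d\lambda}{1+\eta-H(\lambda)}.$$

The function $\Theta$ is a decreasing bijection from $(0,1)$ onto $(0,\infty)$. Therefore

$$\frac\tau{\mathbb EB}=\int_0^1\Theta(\eta)\,d\eta=\int_0^\infty\!\!\int_0^{H(\lambda)}\frac{d\eta\,d\lambda}{1+\eta-H(\lambda)},$$

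which is (12).

Now let $\rho=1$ and $A\overset d=B$. In both cases $\mathbb P(B_1\le B_2)=\gamma$ and $\mathbb E\min(B_1,B_2)=\gamma\,\mathbb EB$. Memorylessness gives $H(\lambda)=\mathbb P(B>B_1+\dots+B_J)=e^{-\gamma\lambda}$, so (12) yields the value of $\tau$. Finally, let $U$ and $V$ be copies of $B$ with probability $y$ and zero otherwise. This solves (3) if $y=e^{-\gamma y}$, that is, if $y=W/\gamma$. Now apply Theorem 9. □

For $q=0$ we recover the constants of [1] and [9], which correspond to a saving of about 11.5% with 13.4% more shipments. For $\gamma=1/2$ we obtain Example 1. Thus the two quantities measured by Finke [6] have deterministic limits in our model, but these depend strongly on the distributions of the supplies and demands. We make no claim about his particular percentages.

## 6. The exact solution for uniformly distributed supplies and demands

In this section $m,n\ge1$ are fixed and the costs are exponential. The vectors $a$ and $b$ are independent of each other and of $C$. Each is uniformly distributed on the simplex of nonnegative vectors with total 1.

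Almost surely the problem is primal and dual nondegenerate. So exactly one spanning tree $T$ is both primal and dual feasible. It carries the optimal plan $x$, and it determines the optimal dual variables $u_i,v_j$ up to a shift. We place source $i$ at the point $u_i$ of the real line and sink $j$ at the point $-v_j$. The cost of an edge of $T$ is then the distance between its ends. Let $F$ be the graph that joins every source to all sinks on its left. We call the $m+n-1$ intervals between consecutive vertices *gaps*.

If the leftmost vertex is a sink and the rightmost vertex is a source, then $F$ is a connected Ferrers graph. We call the other vertices *inner*. Ehrenborg and van Willigenburg [5] proved that

$$\sum_{T'}\prod_vz_v^{\deg_{T'}(v)-1}=\prod_{v\text{ inner}}\ \sum_{w:\,vw\in F}z_w, \tag{13}$$

where $T'$ runs over the spanning trees of $F$. In particular, the number of spanning trees is $t(F)=\prod_{v\text{ inner}}\deg_F(v)$.

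**Theorem 12.** *For exponential costs and uniformly distributed $a$ and $b$, the optimal solution has the following distribution.*

(i) *The left-to-right order of the vertices is uniform among all orders that begin with a sink and end with a source.*

(ii) *Given the order, the tree $T$ and the lengths of the gaps are mutually independent. The tree is a uniform spanning tree of $F$. A gap with $I$ sources on its right and $J$ sinks on its left is exponential with rate $IJ$.*

(iii) *Given the order, the gaps and the tree, $(x_e)_{e\in T}$ is uniform on the simplex with total 1.*

**Proof.** Fix a spanning tree $T'$ of the complete bipartite graph. Its primal feasibility depends only on $(a,b)$, and its dual feasibility depends only on $C$.

The linear map from $(x_e)_{e\in T'}$ to $(a_1,\dots,a_{m-1},b_1,\dots,b_{n-1},N)$ is integral and has an integral inverse. So it has determinant $\pm1$. It follows that $T'$ is primal feasible with probability $(m-1)!\,(n-1)!/(m+n-2)!$, which is the same for all trees. Given primal feasibility, the shipments are uniform on their simplex.

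Likewise, the map from $(c_e)_{e\in T'}$ to the dual variables, normalized by $u_1=0$, has determinant $\pm1$. An edge of $T'$ contributes the density $e^{-(u_i+v_j)}\mathbf 1\{u_i+v_j>0\}$. Any other edge satisfies its dual constraint with probability $e^{-(u_i+v_j)^+}$.

Write $g$ for the length of a gap. For a fixed order, the passage from the dual variables to the gap lengths has determinant $\pm1$, and $\sum_{i,j}(u_i+v_j)^+=\sum_{\text{gaps}}IJg$. So the joint density of the order, the gaps, the optimal tree and the shipments is a constant multiple of

$$\mathbf 1\{T\subseteq F\}\prod_{\text{gaps}}e^{-IJg}.$$

This proves (ii) and (iii). It also shows that only orders with connected $F$ occur, and these are the orders in (i). The probability of such an order is proportional to $t(F)/\prod_{\text{gaps}}IJ$.

Associate each gap with the vertex at its right end. If this vertex is a source, then its degree in $F$ is $J$, and over all sources $I$ takes the values $1,\dots,m$. If it is a sink, then its degree is $I$, and over all such sinks $J$ takes the values $1,\dots,n-1$. The rightmost source has degree $n$. Hence $\prod_{\text{gaps}}IJ=m!\,n!\,t(F)$, and all these orders are equally likely. □

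**Theorem 13.** *Under the assumptions of Theorem 12, formula (4) holds for all $m,n\ge1$.*

**Proof.** By Theorem 12(iii), $\mathbb E\,\mathrm{TP}$ is the expected total length of $T$ on the line, divided by $m+n-1$. This length equals $\sum_i\deg_T(i)u_i+\sum_j\deg_T(j)v_j$. So, given the positions, it depends only on the degrees of $T$.

By (13), these degrees are distributed as in the following random multigraph. Join the two extreme vertices, and let each inner vertex independently choose one uniform neighbour in $F$. We may therefore compute with this multigraph.

Generate the order by giving the extreme vertices the labels 0 and 1, and the inner vertices independent uniform labels in $(0,1)$. Let $I_t$ count the sources with label above $t$, and $J_t$ the sinks with label below $t$. Let $M_t$ count the edges of the multigraph whose ends have labels on opposite sides of $t$. Given the order, every interval between consecutive labels has expected length $1/(m+n-1)$. So Theorem 12(ii) gives

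$$\mathbb E\,\mathrm{TP}=\int_0^1\mathbb E\,\frac{M_t}{I_tJ_t}\,dt. \tag{14}$$

The variables $I_t-1$ and $J_t-1$ are independent and binomial, and

$$\mathbb E\frac1{I_t}=\frac1m\sum_{k=0}^{m-1}t^k,\qquad\mathbb E\frac1{J_t}=\frac1n\sum_{l=0}^{n-1}(1-t)^l.$$

Below, $k$ and $l$ run over these ranges, and $e_{kl}=k!\,l!/(k+l+2)!$. The edge between the extreme vertices contributes to (14) the amount

$$\frac1{mn}\sum_{k,l}\int_0^1t^k(1-t)^l\,dt=\frac1{mn}\sum_{k,l}(k+l+2)\,e_{kl}.$$

The edge chosen by an inner source with label $s>t$ is counted in $M_t$ with conditional probability $J_t/J_s$. There are $I_t-1$ such sources, and their labels are uniform on $(t,1)$. Their contribution to the integrand is

$$\Big(1-\mathbb E\frac1{I_t}\Big)\frac1{1-t}\int_t^1\mathbb E\frac1{J_s}\,ds=\frac1{mn}\sum_{k,l}(m-1-k)\,t^k\,\frac{(1-t)^{l+1}}{l+1}.$$

Its integral is $\frac1{mn}\sum_{k,l}(m-1-k)e_{kl}$. By symmetry, the inner sinks contribute $\frac1{mn}\sum_{k,l}(n-1-l)e_{kl}$. The three coefficients add up to $m+n$, so that

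$$\mathbb E\,\mathrm{TP}=\Big(\frac1m+\frac1n\Big)\sum_{i=1}^m\sum_{j=1}^n\frac{(i-1)!\,(j-1)!}{(i+j)!}.$$

The summand equals $i^{-2}\big[\binom{i+j-1}{i}^{-1}-\binom{i+j}{i}^{-1}\big]$. The sum over $j$ telescopes, and (4) follows. □

When both $m$ and $n$ tend to infinity, (4) is asymptotic to $(1/m+1/n)\pi^2/6$. This agrees with Corollary 11, which was proved by a different method. Indeed, for exponential $A$ and $B$ with $\mathbb EB=1$ we have $H(\lambda)=e^{-\rho\lambda/(1+\rho)}$, and (12) gives $\tau=(1+1/\rho)\pi^2/6$.

The change to dual variables, the exponential gaps and a Ferrers structure were used by Mordant [12] to prove a central limit theorem for the assignment problem. There the gaps are independent under an approximating distribution, whereas Theorem 12 is exact. The mean (4) can also be derived from the assignment formula of [11,13] and the description of the secondary polytope of a product of two simplices in [8]. A related identity between matching costs and transportation with uniformly random demands is due to Xu [18].
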